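# On minimax adaptive control of nonparametric plants with unknown input nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider adaptive stabilization of the plant $y_{t+1}=f(y_t,\dots,y_{t-d+1},u_t)+e_{t+1}$ with Gaussian noise and a scalar input $u_t\in[0,1]$. The unknown function $f$ lies in a bounded Hölder class, with smoothness $s$ in the outputs and $r\ge1$ in the input. As a function of the input, it has opposite signs at the two ends of the range and a bounded number of monotonicity intervals. Its gain may vanish, and the control direction may depend on the state.

For $s>1$ we prove that the minimax cumulative squared error of stabilization has the exact order
$$n^{p/(2+p)},\qquad p=\frac ds+\frac1r\Big(1-\frac1s\Big).$$
The input therefore counts as the fraction $1-1/s$ of a dimension. We also find the exact order for $s\le1$ and, for $s>1$, its dependence on a lower bound for the gain. One certainty equivalent strategy, which uses only $d$ and the noise variance, attains all these rates. For $d=1$ and a known class, the same rates hold up to logarithmic factors with no monotonicity assumption.

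**Keywords:** adaptive control, non-affine plants, minimax regret, metric entropy.

## 1 Introduction

The information approach to adaptive control goes back to Nemirovskii and Tsypkin [9]. It asks for a bound on the performance of all control strategies, together with a strategy that attains the bound. Juditsky and Nazin [5] carried this program over to the nonparametric plant
$$y_{t+1}=-g(y_t)+u_t+e_{t+1}.$$
For $g$ of smoothness $s$, they give a lower bound of order $n^{1/(2s+1)}$ for the cumulative squared error. For $s\le2$ and Gaussian noise, their adaptive algorithm attains it up to a logarithmic factor. Plants with a known additive input are also treated in [10].

In such models the action of the input is known. Every step gives a noisy value of $g(y_t)$, whatever control is applied, and the resulting rate is that of nonparametric regression. For the general plant $y_{t+1}=f(x_t,u_t)+e_{t+1}$, $x_t\in\mathbf R^d$, the controller must solve the equation $f(x,u)=0$, and it observes $f$ only at the inputs it applies. Two answers then suggest themselves. The ideal control depends on $d$ variables, while the unknown plant depends on $d+1$.

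We show that neither answer is correct when the gain is not bounded away from zero. For plants that are piecewise monotone in the input and have smoothness $s>1$ in all variables, the minimax rate is the regression rate in dimension
$$D=d+1-\frac1s .$$
For $d=1$ and $s=2$ the cumulative error is of order $n^{3/11}$. Dimensions one and two would give $n^{1/5}$ and $n^{1/3}$.

Non-affine stochastic plants with a finite-dimensional parameter were recently studied by Li [8]. Without a state, our problem becomes stochastic root finding. Its cumulative cost was analyzed by Lai and Robbins [7], and roots with a vanishing derivative are treated in [13]. Akhavan et al. [2] consider the related minimization problem with side information, for smoothness at most one in the side variable. The fractional dimension appears only for $s>1$. To our knowledge, minimax rates for the plants considered here were not known.

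The statistical tools we use are standard: Fano's inequality, mixtures over nets [11], tempered exponential weights [14], and a median rule in the spirit of Horstein's probabilistic bisection [4]. The main new ingredient is an entropy bound for *saturated* plants (Proposition 1). Its proof uses coding of local polynomials along a tree, as in [6], [3], and Yomdin's idea [12] of controlling the geometry of a smooth function through its Taylor polynomials.

## 2 The stabilization problem

The plant is
$$y_{t+1}=f(x_t,u_t)+e_{t+1},\qquad x_t=(y_t,\dots,y_{t-d+1}),\qquad t=0,1,\dots \tag{1}$$
The initial state $x_0$ is fixed, and the $e_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.

**Definition 1** *A control strategy $U$ is a sequence of Borel functions $u_t=u_t(y_1,\dots,y_t)$ with values in $[0,1]$. Its regret is*
$$R_n(f,U)=\sum_{t=1}^nE_{f,U}(y_t-e_t)^2=\sum_{t=0}^{n-1}E_{f,U}f^2(x_t,u_t).$$

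Thus $R_n/n$ is the criterion of [5].

We write $|\cdot|$ for the maximum norm of a vector and for the Lebesgue measure of a set. Let $q=\lceil s\rceil-1$. The notation $\|\phi\|_s\le L$ means that all partial derivatives of $\phi$ of orders $0,\dots,q$ are bounded by $L$, and that those of order $q$ have increments at most $L|x-x'|^{s-q}$ when $|x-x'|\le1$.

**Assumption 1.** For some $s>0$, $r\ge1$ and $L>0$, we have $\|f(\cdot,u)\|_s\le L$ and $\|f(x,\cdot)\|_r\le L$ for all $u$ and $x$.

**Assumption 2.** $f(x,0)f(x,1)\le0$ for all $x$.

By Assumption 2, a controller that knows $f$ can obtain $y_t=e_t$.

**Assumption 3.** For each $x$, the segment $[0,1]$ splits into at most $\kappa$ intervals on which $f(x,\cdot)$ is weakly monotone. Moreover, $|f(x,u)-f(x,v)|\ge\gamma|u-v|$ for all $x,u,v$.

The intervals and the directions of monotonicity may depend on $x$. We allow $\kappa=\infty$ and $\gamma=0$, which mean that the corresponding condition is dropped. The main case is $\gamma=0$.

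Let $\mathcal F_{\kappa,\gamma}=\mathcal F_{\kappa,\gamma}(s,r,L)$ be the class defined by Assumptions 1–3. *Throughout, $0\le\gamma\le L/4$ if $s>1$, and $\gamma=0$ if $s\le1$.* Positive constants $c,C$ may depend on $d,s,r,L,\kappa,\sigma,x_0$, but never on $n$, $f$ or $\gamma$.

We shall use one system of grids. Put
$$h_i=2^{-\lceil i/s\rceil},\qquad k_i=2^{-\lceil i/r\rceil},\qquad i=0,1,\dots$$
A *box of generation $i$* is a product $B=Q\times I$, where $Q\subset\mathbf R^d$ is a closed dyadic cube of side $h_i$ and $I\subset[0,1]$ is a closed dyadic interval of length $k_i$. Let $\mathcal P$ be the space of polynomials in $(x,u)$ of degree at most $\ell=\lceil\max(s,r)\rceil$ in each variable.

## 3 Lower information bound

For $\varepsilon>0$ define
$$N(\varepsilon)=\begin{cases}\varepsilon^{-d/s}+\varepsilon^{-(d-1)/s-1/r}\big(\gamma+\varepsilon^{1-1/r}\big)^{-1/s},& s>1,\\[2pt] \varepsilon^{-d/s}\log(e+1/\varepsilon),& s\le1.\end{cases} \tag{2}$$
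Let $\varepsilon_n$ be the solution of $n\varepsilon^2=N(\varepsilon)$, and set
$$\rho_n=n\varepsilon_n^2,\qquad p=\frac ds+\frac1r\Big(1-\frac1s\Big)_+ .$$
We always have $\rho_n\ge n^{d/(2s+d)}$, and $\varepsilon_n\to0$ uniformly in $\gamma$. For $\gamma=0$,
$$\rho_n\asymp\begin{cases}n^{p/(2+p)},&s>1,\\ n^{d/(2s+d)}(\log n)^{2s/(2s+d)},&s\le1.\end{cases} \tag{3}$$
For $r=s>1$ and $D=d+1-1/s$, uniformly in $\gamma$,
$$\rho_n\asymp\min\Big\{\gamma^{-2/(2s+d)}\,n^{d/(2s+d)},\ n^{D/(2s+D)}\Big\}. \tag{4}$$

**Theorem 1** *Let $1\le\kappa\le\infty$. There are $c>0$ and $n_0$, independent of $\gamma$, such that for every $n\ge n_0$ and every control strategy $U$,*
$$\sup_{f\in\mathcal F_{\kappa,\gamma}}R_n(f,U)\ge c\,\rho_n .$$

**Comment:** for $s>1$ and $\gamma=0$, the hard plants are perturbations of $\Gamma\,(u-\chi(x_1/H))$, where $\chi$ is periodic. A small gain $\Gamma$ allows the ideal control to oscillate with period $H\asymp\Gamma^{1/s}$ while $f$ stays smooth. The zero set of $f$ then has large area, and $f$ has to be learned all along it. A perturbation of height $\varepsilon$ and width $\varepsilon^{1/r}$ in $u$ preserves monotonicity as long as $\Gamma\gtrsim\varepsilon^{1-1/r}$. These two relations give the exponent $p$.

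## 4 Upper bounds: adaptive control algorithms

### 4.1 Models and their weights

On the unit cube, the logarithm of the size of a uniform $\varepsilon$-net of $\mathcal F_{1,0}$ is at least of order $\varepsilon^{-d/s-1/r}$. Such nets are too large for our purpose. We use nets which are accurate only where $f$ is small.

**Definition 2** *A subset $\mathcal N\subset\mathcal F_{\kappa,\gamma}$ is a relative $(\eta,\varepsilon)$-net if for every $f\in\mathcal F_{\kappa,\gamma}$ there is $g\in\mathcal N$ such that*
$$|g(x,u)-f(x,u)|\le\eta|f(x,u)|+2^{|x|}\varepsilon\qquad\text{for all }x,u. \tag{5}$$

For $\kappa<\infty$ and $0<\eta\le1$, finite relative nets exist by Lemma 2 below. For each admissible tuple $(s,r,L,\kappa,\gamma,\eta,\varepsilon)$ with rational entries, fix a net of the smallest cardinality. Give the tuple a mass proportional to $\prod(1+a)^{-2}b^{-2}$, where $a/b$ runs over its entries in lowest terms. Spread this mass uniformly over the net. The result is a probability $\pi$ on a countable set of bounded continuous models, all of which satisfy Assumption 2.

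At time $t$, the models receive the probabilities
$$w_t(g)\ \propto\ \pi(g)\exp\Big\{-\frac1{4\sigma^2}\sum_{t'<t}\big(y_{t'+1}-g(x_{t'},u_{t'})\big)^2\Big\}.$$

### 4.2 Control algorithm

The strategy $U^*$ takes for $u_t$ the smallest $u\in[0,1]$ such that
$$w_t\{g:\ g(x_t,u)\ge0\}\ge\tfrac12\quad\text{and}\quad w_t\{g:\ g(x_t,u)\le0\}\ge\tfrac12. \tag{6}$$
This is the certainty equivalent control for the weighted median of the predictions.

Such an input exists. Each inequality in (6) defines a closed subset of $[0,1]$, by Fatou's lemma. By Assumption 2, each of these two sets contains $0$ or $1$. They cover $[0,1]$, and so they intersect. The smallest common point is a lower semicontinuous, hence Borel, function of the observations.

**Theorem 2** *The strategy $U^*$ depends only on $d$ and $\sigma$. For every class $\mathcal F_{\kappa,\gamma}(s,r,L)$ with $\kappa<\infty$ and every $n\ge1$,*
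$$\sup_{f\in\mathcal F_{\kappa,\gamma}}R_n(f,U^*)\le C\rho_n ,$$
*where $C$ does not depend on $n$ or $\gamma$.*

**Comments:** Theorems 1 and 2 determine the minimax regret up to a constant factor. Ignorance of the smoothness, the gain, the control direction and the horizon does not change its order.

For fixed $\gamma>0$ and $r\ge s>1$ the order is $n^{d/(2s+d)}$, as for a known additive input. For $d=1$ and $s\le1$, the rate (3) coincides with the upper bound of [5], including the logarithm. With an unknown input nonlinearity, that logarithm cannot be removed.

The proof uses no mixing or excitation property of the closed loop. We make no claim that $U^*$ is computationally efficient.

### 4.3 First-order plants without monotonicity

Let $d=1$, and suppose that $s,r,L,\sigma$ and $n\ge2$ are known. Choose $m\ge1$ with $\varepsilon=2^{-m}\asymp n^{-1/(2+p)}$, and use the boxes of generation $m$. Write $h=h_m$ and $k=k_m$.

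Each step $t$ will be assigned to one box containing $z_t=(x_t,u_t)$. Let $\varphi_B$ be the vector of monomials spanning $\mathcal P$, in coordinates that map $B$ onto the unit square. With sums over the $n_{B,t}$ steps $t'<t$ assigned to $B$, put
$$V_{B,t}=\mathrm{Id}+\sum\varphi_B(z_{t'})\varphi_B(z_{t'})^T,\qquad \widehat f_{B,t}(z)=\varphi_B(z)^TV_{B,t}^{-1}\sum\varphi_B(z_{t'})y_{t'+1},$$
$$\Delta_{B,t}(z)=C_*\Big[\varepsilon+\big(\sqrt{\log n}+\varepsilon\sqrt{n_{B,t}}\big)\,\|\varphi_B(z)\|_{V_{B,t}^{-1}}\Big].$$
Here $\|a\|_M^2=a^TMa$, and $C_*$ is a large constant. A point $z\in B$ is *acceptable* in $B$ if $|\widehat f_{B,t}(z)|\le\Delta_{B,t}(z)$.

Let $Q$ be the grid interval containing $x_t$ (the right one, if there are two). To *test* a grid value $a$ of the input, use the box $Q\times[a,a+k]$, or the top box if $a=1$. If $(x_t,a)$ is acceptable there, apply $u_t=a$, assign the step to this box, and stop. Otherwise record the sign of $\widehat f_{B,t}(x_t,a)$.

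At each time, the strategy $U^\circ$ proceeds as follows.

1. Test $0$ and $1$.
2. Bisect $[0,1]$, testing midpoints and keeping the half whose ends have opposite recorded signs.
3. On reaching an interval $I$ of length $k$, apply the smallest input acceptable in $Q\times I$ and assign the step to that box.

If these instructions cannot be carried out, apply $u_t=0$ and assign the step to the bottom box.

**Theorem 3** *Let $d=1$, and let only Assumptions 1 and 2 hold. If $C_*$ is large enough, then*
$$\sup_{f\in\mathcal F_{\infty,0}}R_n(f,U^\circ)\le C\,n^{p/(2+p)}(\log n)^{7/2}.$$

By Theorem 1 the exponent is optimal. We do not know whether it remains valid for $\kappa=\infty$ when $d\ge2$ and $s>1$.

## 5 Proof of Theorem 1

**Lemma 1** *Let $\omega=(\omega_j)$ range over a finite product of sets, each with $K\ge2$ elements. Let the plants $f_\omega$ satisfy $|f_\omega|\le L$ and $|f_\omega-f_*|\le\delta$ for some function $f_*$. Let $A_j\subset[0,1]^d$ be disjoint Borel sets with $|A_j|\le1/M$ and $\sum_j|A_j|\ge a$. Suppose that there are Borel maps $\widehat\omega_j$ such that*
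$$x\in A_j,\quad |f_\omega(x,u)|<\delta\quad\Longrightarrow\quad\omega_j=\widehat\omega_j(x,u). \tag{7}$$
*If $n\delta^2\le0.4\,a\sigma^2M\log K$, then $\max_\omega R_n(f_\omega,U)\ge c\,a(n-d)\delta^2$ for every $U$.*

**Proof:** Let $\omega$ be uniformly distributed, and let $I_j$ be the mutual information between $\omega_j$ and $y_1^n=(y_1,\dots,y_n)$. Since the coordinates of $\omega$ are independent,
$$\sum_jI_j\le I(\omega;y_1^n)\le\max_\omega \mathrm{KL}(P_{f_\omega,U}\,\|\,P_{f_*,U})\le\frac{n\delta^2}{2\sigma^2}.$$
So at most $aM/2$ indices have $I_j\ge0.4\log K$. The sets $A_j$ of the other indices have total measure at least $a/2$. For each of these indices, Fano's inequality shows that any estimate of $\omega_j$ errs with probability at least $1/10$.

Let $d\le t<n$. Given $\omega$ and $y_1^{t-d}$, the state $x_t$ has a density which is at least $c$ on $[0,1]^d$, because $|f_\omega|\le L$. By (7),
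$$Ef_\omega^2(x_t,u_t)\ge c\,\delta^2\sum_j\int_{A_j}P\big\{\omega_j\ne\widehat\omega_j\big(x,u_t(y_1^{t-d},x)\big)\big\}\,dx\ge\frac{c\,a\delta^2}{20}.$$
It remains to sum over $t$. ∎

Take $\varepsilon=2^{-m}\in(\varepsilon_n/2,\varepsilon_n]$, $h=h_m$, $k=k_m$ and $\delta=b\varepsilon$, where $b$ is a small constant. It suffices to find a family in $\mathcal F_{1,\gamma}$ satisfying (7), with $a\ge c$ and $M\log K\ge cN(\varepsilon)$ for some $c$ independent of $b$. Indeed, $N(\varepsilon)\ge n\varepsilon^2$, so Lemma 1 then applies for small $b$.

Below, $Q$ and $B$ run over the cubes and boxes of generation $m$ in $[0,1]^d$ and $[0,1]^{d+1}$. We write $\frac12B$ and $\frac14B$ for concentric contractions. Let $\psi_B$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $\frac12B$ and supported in the interior of $B$. Define $\psi_Q$ in the same way. Since $h^s\asymp k^r\asymp\varepsilon$, all the sums multiplied by $\delta$ below have Hölder norms at most $Cb$.

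**First family ($s>1$).** Put
$$f_*=\tfrac L2\big(u-\tfrac12\big),\qquad f_\omega=f_*+\delta\sum_Q\omega_Q\psi_Q(x),\qquad\omega_Q=\pm1 .$$
For small $b$ these plants lie in $\mathcal F_{1,\gamma}$. Condition (7) holds with $A_Q=\frac12Q$ and $\widehat\omega_Q=-\operatorname{sign}f_*$. We may take $M=h^{-d}$, which is of the order of the first term in (2).

**Second family ($s>1$).** Fix a smooth $1$-periodic function $\chi$ with the following properties: $|\chi-\frac12|\le\frac14$; the derivatives of orders $1,\dots,\lceil s\rceil$ are bounded by $\frac14$; and $\chi'$ equals a constant $\theta>0$ on $[0,\frac12]$. Put
$$\Gamma=2\gamma+\tfrac L4\,\varepsilon^{1-1/r},\qquad H=(\Gamma/L)^{1/s},\qquad u_*(x)=\chi(x_1/H),$$
$$f_*=\Gamma\,(u-u_*(x)),\qquad f_\omega=f_*+\delta\sum_B\omega_B\psi_B,\qquad\omega_B=\pm1.$$
Here $x_1$ is the first coordinate of $x$.

We have $\Gamma\le3L/4$ and $H\le1$, and both Hölder norms of $f_*$ are at most $3L/4$. For small $b$,
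$$\partial_uf_\omega\ge\Gamma-Cb\,\varepsilon^{1-1/r}\ge\Gamma/2\ge\gamma .$$
The perturbation vanishes at $u=0$ and $u=1$. Hence $f_\omega\in\mathcal F_{1,\gamma}$.

Let $A_B$ consist of the points $x$ for which $(x,u_*(x))\in\frac14B$ and the fractional part of $x_1/H$ is at most $\frac12$. These sets are disjoint. If $x\in A_B$ and $|f_\omega(x,u)|<\delta$, then $|u-u_*(x)|<2\delta/\Gamma\le k/8$ for small $b$. Hence $(x,u)\in\frac12B$, where $f_\omega=f_*+\delta\omega_B$. So (7) holds with $\widehat\omega_B=-\operatorname{sign}f_*$.

Put $\tau=kH/\theta$ and $M=h^{1-d}/\tau$. Then $M$ is of the order of the second term in (2). If $4\tau>h$, then $M<4h^{-d}$ and the first family suffices. Suppose that $4\tau\le h$.

Since $h/H\le(4\varepsilon^{1/r})^{1/s}$, we have $h\le H/8$ for $n\ge n_0$. Thus only one linear piece of $u_*$ contributes to each $A_B$, and $|A_B|\le1/M$. To bound $\sum|A_B|$ from below, consider the coordinate $x_1$.

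- The complete linear pieces, each of length $H/2$, occupy at least a quarter of $[0,1]$.
- Complete grid intervals of length $h$ occupy at least half of each such piece.
- The middle quarter of such a grid interval has length at least $\tau$. On it, the condition that $u_*$ lies in the middle quarter of an input interval is $\tau$-periodic, and it holds on a quarter of each period.

It follows that $\sum_B|A_B|\ge2^{-8}4^{1-d}$. The better of the two families proves the theorem for $s>1$.

**Third family ($s\le1$).** Let $a_1,\dots,a_K$, with $K=1/k$, be the centers of the input intervals. Let $\zeta$ be smooth and nondecreasing, with $\zeta(v)=\operatorname{sign}v$ for $|v|\ge\frac12$. Put $f_*=0$ and
$$f_\omega=\delta\sum_Q\psi_Q(x)\,\zeta\big((u-a_{\omega_Q})/k\big),\qquad\omega_Q\in\{1,\dots,K\}.$$
For small $b$ these plants lie in $\mathcal F_{1,0}$. If $x\in A_Q=\frac12Q$ and $|f_\omega(x,u)|<\delta$, then $u$ is in the interior of the interval number $\omega_Q$. This gives (7), with $M\log K=h^{-d}\log(1/k)\ge cN(\varepsilon)$. ∎

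## 6 Proof of Theorem 2

Let $T_\lambda$ denote the projection of $\mathbf R$ onto $[-\lambda,\lambda]$. The proof rests on the following entropy bound.

**Proposition 1** *Let $\kappa<\infty$ and $0<\eta\le1$. For $0<\lambda\le4L$, the class $\mathcal F_{\kappa,\gamma}$ can be split into at most $\exp\{CN(\lambda)\}$ parts, so that any $f,g$ in the same part satisfy*
$$|T_\lambda f-T_\lambda g|\le\eta\lambda\quad\text{on }[0,1]^{d+1}.$$
*The constant $C$ may depend on $\eta$. It depends on $s$ and $r$ only through upper bounds for $s$, $r$, $1/s$ and, if $s>1$, for $1/(s-1)$.*

We first derive the theorem from it.

**Lemma 2** *For $\kappa<\infty$, $0<\eta\le1$ and $\varepsilon>0$, there is a relative $(\eta,\varepsilon)$-net with at most $\exp\{CN(\varepsilon)\}$ elements, where $C$ is as in Proposition 1.*

**Proof:** The class is invariant under shifts in $x$. Apply Proposition 1, with $\eta/4$ in place of $\eta$, over every cube $j+[0,1]^d$, $j\in\mathbf Z^d$, and at every level $\lambda=2^i\varepsilon\le4L$ with $i\ge|j|-1$. Take the common refinement of these partitions.

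By (2), we have $N(\varepsilon/2)\le CN(\varepsilon)$ and $N(2\varepsilon)\le2^{-\alpha}N(\varepsilon)$, where $\alpha=\min(d/s,1/r)$. So the logarithm of the number of parts is at most
$$C\sum_j\sum_{i\ge|j|-1}N(2^i\varepsilon)\le C'N(\varepsilon).$$

Let $f,g$ lie in one part, and let $x\in j+[0,1]^d$. Take the least $\lambda=2^i\varepsilon$, $i\ge|j|-1$, such that $\lambda\ge2|f(x,u)|$. Then
$$\lambda\le\max\{4|f(x,u)|,\ 2^{|x|}\varepsilon\}.$$
If $\lambda>4L$, then $2^{|x|}\varepsilon>4L$, and (5) is trivial. Otherwise $|T_\lambda g(x,u)|\le3\lambda/4$, so neither function is truncated at $(x,u)$. Hence $|f-g|\le\eta\lambda/4$ at this point, and (5) follows. One function from each part gives the net. ∎

**Lemma 3** *Let $A=16\sigma^2+2L^2$. If $|f|\le L$, then for every model $g$,*
$$R_n(f,U^*)\le A\Big[\log\frac1{\pi(g)}+\frac1{4\sigma^2}\sum_{t<n}E\,(g-f)^2(x_t,u_t)\Big].$$

**Proof:** Write $f_t=f(x_t,u_t)$ and $g_t=g(x_t,u_t)$, and set
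$$Z_t=\sum_g\pi(g)\exp\Big\{-\frac1{4\sigma^2}\sum_{t'<t}\big[(y_{t'+1}-g_{t'})^2-e_{t'+1}^2\big]\Big\}.$$
Integration over $e_{t+1}$ gives
$$E\big[Z_{t+1}/Z_t\,\big|\,y_1^t\big]=\sum_gw_t(g)\exp\Big\{-\frac{(g_t-f_t)^2}{8\sigma^2}\Big\}.$$
By (6), models of total weight at least $\frac12$ have $g_tf_t\le0$, and for them $|g_t-f_t|\ge|f_t|$. Since $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, the last sum is at most $1-f_t^2/A$. Jensen's inequality now yields $E\log Z_n\le-R_n/A$.

On the other hand, keeping a single term of $Z_n$, we get
$$E\log Z_n\ge\log\pi(g)-\frac1{4\sigma^2}\sum_{t<n}E(g_t-f_t)^2 .$$
The same one-term bound, together with $\log Z_t\le\sum_{t'\le t}e_{t'}^2/(4\sigma^2)$, shows that all the logarithms are integrable. ∎

We now prove the theorem. As $R_n\le nL^2$ and $\rho_n\ge1$, we may assume that $n$ is large. Fix a rational $\eta>0$ with $\eta^2\le\sigma^2/A$. Round $s,r,\gamma$ down, and $\varepsilon_n$ up, to multiples $s',r',\gamma',\varepsilon'$ of $1/n$. For large $n$ we have $\lceil s'\rceil=\lceil s\rceil$ and $\lceil r'\rceil=\lceil r\rceil$, so
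$$\mathcal F_{\kappa,\gamma}(s,r,L)\subset\mathcal F_{\kappa,\gamma'}(s',r',\lceil L\rceil).$$

Let $N'$ be the function (2) for the rounded parameters. Since $n^{-1/2}\le\varepsilon_n\le1$, we have $\varepsilon'\le2\varepsilon_n$, $\varepsilon_n^{O(1/n)}\asymp1$ and $\gamma-\gamma'\le\varepsilon_n^{1-1/r}$. Therefore $N'(\varepsilon')\le CN(\varepsilon_n)=C\rho_n$.

The rounded tuple has mass at least $n^{-C}$. By Lemma 2, every $f$ in the class has a model $g$ which satisfies (5) with $\varepsilon'$, and for which
$$\log(1/\pi(g))\le C\rho_n+C\log n\le C'\rho_n .$$
Since $|y_t|\le L+|e_t|$ for $t\ge1$, we have $E4^{|x_t|}\le C$. Lemma 3 gives
$$R_n\le C\rho_n+\frac{A\eta^2}{2\sigma^2}R_n+Cn\varepsilon_n^2\le C'\rho_n+\frac12R_n ,$$
and the theorem follows. ∎

### 6.1 Proof of Proposition 1

Choose $m$ so that $\varepsilon=2^{-m}$ satisfies
$$C_0\varepsilon\le\lambda<2C_0\varepsilon .$$
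The constant $C_0\ge8L$ is fixed in Step 1 below, and the constants $C_1,C_2,C_3$ will not depend on it. Note that $m\ge1$ and $N(\varepsilon)\le CN(\lambda)$. Write $h=h_m$ and $k=k_m$. The boxes of generations $0,\dots,m$ in $[0,1]^{d+1}$ form a rooted tree with bounded branching.

We use two facts about polynomials. First, by equivalence of norms on $\mathcal P$:

**(P)** *On any box, or cube in $x$, a polynomial in $\mathcal P$ is at least half of its maximum modulus, in absolute value, on a fraction $c$ of the volume.*

Second, let $B$ be a box of generation $i$, and let $P_B\in\mathcal P$ interpolate $f$ on the equispaced product grid of $B$. Then on $B$
$$|f-P_B|\le C2^{-i}\qquad\text{and, if }s>1,\qquad|\nabla_xf-\nabla_xP_B|\le C2^{-i}/h_i. \tag{8}$$
For the first bound, write $f-P_B=(f-\Pi_xf)+\Pi_x(f-\Pi_uf)$, where $\Pi_x,\Pi_u$ are the partial interpolation operators, and use Taylor's formula. For the second, fix $u$. The Taylor polynomial of $f(\cdot,u)$ approximates $f$ within $Ch_i^s$ and $\nabla_x f$ within $Ch_i^{s-1}$. Its difference from $P_B(\cdot,u)$ is a polynomial bounded by $C2^{-i}$, to which Markov's inequality applies.

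**Lemma 4** *Let $s>1$, $G>0$, $\delta>0$, and let $\phi$ be a function of one variable with $\|\phi\|_s\le L$. Then the set*
$$\Sigma=\{v\in[0,1]:\ |\phi'(v)|\ge G,\ \ |\phi(v)|\le\delta|\phi'(v)|\}$$
*has measure at most $C\delta\,G^{-1/(s-1)}$.*

**Proof:** We may assume that $G\le L$. Split $[0,1]$ into $\lceil(4L/G)^{1/(s-1)}\rceil$ equal intervals $W$. On each of them, $|\phi'-P|\le G/4$ for a polynomial $P$ of degree at most $\ell$. It suffices to show that $|\Sigma\cap W|\le C\delta$.

Suppose that $\Sigma$ meets $W$, so that $\max_W|P|\ge3G/4$. Let $\Xi$ consist of the ends of $W$, the real parts of the complex roots of $P$, the solutions of $|P|=G/2$, and the zeros of $\phi$ in $W\cap\{|P|>G/2\}$. On each component of the last set, $\phi$ is strictly monotone. Thus $\Xi$ has at most $C$ points.

Let $v\in\Sigma\cap W$, and let $\beta$ be its distance from $\Xi$. For $|v'-v|\le\beta/2$ we have $|P(v')|>G/2$. Factoring $P$, we also get $|P(v')|\ge2^{-\ell}|P(v)|$. Hence
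$$|\phi'(v')|\ge\tfrac12|P(v')|\ge2^{-\ell-2}|\phi'(v)| .$$
If $\beta>0$, then $\phi$ has no zero on this interval, so $|\phi(v)|\ge2^{-\ell-3}\beta|\phi'(v)|$. Therefore $\beta\le2^{\ell+3}\delta$. ∎

Call a box *active* if $\min_B|f|\le\lambda$. For $s>1$ put $G_B=\sup_B|\nabla_xf|$.

**Lemma 5** *Let $s>1$, $i\le m$ and $H>0$. The number of active boxes of generation $i$ with $G_B\ge H^{s-1}$ is at most*
$$Ch_i^{-d}\Big(\frac{h_i}{k_iH}+m\Big). \tag{9}$$
*If $\gamma>0$, the term $m$ can be replaced by $1$.*

**Proof:** If $H\le C'h_i$, it is enough to count all boxes. So let $H>C'h_i$, where $C'$ is a large constant. For the boxes in question, $2^{-i}/h_i\le2^s(C')^{1-s}G_B$. We can therefore assume that
$$\lambda\le h_iG_B,\qquad|\nabla_xf-\nabla_xP_B|\le G_B/8 .$$
Put $\mu=(d+1)h_iG_B$. There are two cases.

*Case $\max_B|f|\le4\mu$.* Apply (P) to the largest partial derivative $\partial_jP_B$, $j\le d$. On a fraction $c$ of $B$ we get
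$$|\partial_jf|\ge G_B/4\ge H^{s-1}/4,\qquad|f|\le16(d+1)h_i|\partial_jf| .$$
By Lemma 4 on lines parallel to the $j$-th axis, and Fubini's theorem, the points of $[0,1]^{d+1}$ that satisfy these inequalities for some $j$ have volume at most $Ch_i/H$. Each box has volume $h_i^dk_i$. This gives the first term of (9).

*Case $\max_B|f|>4\mu$.* Let $B=Q\times I$, and let $x_Q$ be the center of $Q$. For $u\in I$, the oscillation of $f(\cdot,u)$ on $Q$ is at most $dh_iG_B$. Hence $|f(x_Q,\cdot)|$ takes on $I$ a value at most $\mu$ and a value above $3\mu$. Since $\mu\ge\lambda$, the function
$$u\mapsto\log\max\{|f(x_Q,u)|,\lambda\}$$
varies by at least $\log3$ on $I$. By Assumption 3, its total variation is at most $2\kappa\log^+(L/\lambda)\le Cm$. So there are at most $Cm$ such boxes over each $Q$.

If $\gamma>0$, then $f(x,\cdot)$ is strictly monotone, in a direction that does not depend on $x$. A box of the second kind contains a whole slice $Q\times\{u\}$ on which $|f|>\lambda$. It must then be the highest or the lowest active box over $Q$. ∎

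**Step 1: coding.** Suppose that each $f$ is given a subtree $\mathcal T(f)$, closed under taking ancestors, with at most $S$ boxes. Label each of its boxes of generation $i$ by the values of $\lfloor2^if\rfloor$ at the interpolation nodes. By (8), two functions with the same label on $B$ differ on $B$ by at most $C_12^{-i}$.

Consequently, given the label of a box, each child has at most $C$ possible labels. The root also has at most $C$ possible labels. The shape of the subtree is specified by listing, for each of its boxes, the children that belong to it. So there are at most $e^{CS}$ labeled subtrees.

We now define $\mathcal T(f)$. On a cube $Q$ of side $h$, any difference $f(\cdot,u)-f(\cdot,v)$ is within $C_3\varepsilon$ of a polynomial in $\mathcal P$. Put $C_2=3C_3+2$. For each such $Q$, let $v_0=0$, and let $v_j$ be the least $u\in(v_{j-1},1]$ such that
$$\max_Q\big|T_\lambda f(\cdot,u)-T_\lambda f(\cdot,v_{j-1})\big|=C_2\varepsilon .$$
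The construction stops after finitely many steps, because $f$ is Lipschitz in $u$. *Mark* every box $Q\times I$ of generation $m$ for which $I$ contains some $v_j$, $j\ge0$. Let $\mathcal T(f)$ consist of the marked boxes and their ancestors.

Let $f$ and $g$ have the same labeled subtree. On the marked boxes they differ by at most $C_1\varepsilon$. Suppose that $x\in Q$ and that $u$ lies in no marked interval over $Q$. Let $u'$ be the upper end of the nearest marked interval below $u$. Neither function has a point $v_j$ in $[u',u]$. So each of $T_\lambda f(x,\cdot)$ and $T_\lambda g(x,\cdot)$ changes by at most $2C_2\varepsilon$ between $u'$ and $u$. Hence, on all of $[0,1]^{d+1}$,
$$|T_\lambda f-T_\lambda g|\le(C_1+4C_2)\varepsilon\le\eta\lambda,$$
if we set $C_0=\max\{8L,(C_1+4C_2)/\eta\}$. It remains to prove that
$$\#\mathcal T(f)\le CN(\varepsilon). \tag{10}$$

**Step 2: knots of small amplitude.** The boxes marked by $v_0$, with their ancestors, number at most $\sum_ih_i^{-d}\le C\varepsilon^{-d/s}$. Call a pair $(Q,v_j)$ with $j\ge1$ a *knot*. Each knot marks at most two boxes.

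At a knot, $\min_Q|f(\cdot,v_j)|\le\lambda$. Otherwise $T_\lambda f$ would be constant on $Q$ for all inputs near $v_j$, contrary to the minimality of $v_j$. So the boxes marked by knots are active, and so are their ancestors.

We claim that, for every $Q$ and every $\Lambda>0$,
$$\#\{j\ge1:\ \max_Q|f(\cdot,v_j)|\le\Lambda\}\le C(1+\Lambda/\varepsilon). \tag{11}$$
The difference $f(\cdot,v_j)-f(\cdot,v_{j-1})$ has maximum modulus at least $C_2\varepsilon$ on $Q$. By (P) and the choice of $C_2$, its modulus is at least $\varepsilon$ on a fraction $c$ of $Q$. If $j$ is counted in (11), then on this part of $Q$
$$|T_{\Lambda+\varepsilon}f(x,v_j)-T_{\Lambda+\varepsilon}f(x,v_{j-1})|\ge\varepsilon .$$
For each $x$, the total variation of $T_{\Lambda+\varepsilon}f(x,\cdot)$ is at most $2\kappa(\Lambda+\varepsilon)$. Summing over $j$ and averaging over $Q$ proves (11).

If $s\le1$, every knot is counted in (11) with $\Lambda=\lambda+L\varepsilon$. There are then at most $Ch^{-d}$ marked boxes, so $\#\mathcal T(f)\le Cmh^{-d}$. This is (10). From now on $s>1$.

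**Step 3: a bound valid for all $\gamma$.** Put $H_l=2^{-l}\varepsilon^{(1-1/r)/s}$ for $l\ge0$. The value $H_0$ is chosen so that
$$h^{-d}(H_0/h)^{s-1}\asymp\frac{h^{1-d}}{kH_0}\asymp\varepsilon^{-p}. \tag{12}$$
Define the *rank* of a knot $(Q,v)$ as the least $l\ge0$ for which
$$\max_Q|\nabla_xf(\cdot,v)|\ge H_l^{s-1}\quad\text{or}\quad H_l\le h .$$
Ranks do not exceed $Cm$. Let $S_{l,i}$ be the number of boxes of generation $i$ that enter $\mathcal T(f)$ through knots of rank $l$. We bound it in two ways.

By Lemma 5, or by counting all boxes if $H_l\le h$, and then by (12),
$$S_{l,i}\le C\varepsilon^{-p}\,2^{\,l-(m-i)/r}+Cmh_i^{-d}. \tag{13}$$

A knot of rank $l\ge1$ has $H_{l-1}>h$ and $\max_Q|f(\cdot,v)|\le\lambda+dhH_{l-1}^{s-1}$. So, by (11) and (12),
$$S_{l,i}\le Ch^{-d}(H_{l-1}/h)^{s-1}\le C'\varepsilon^{-p}\,2^{-l(s-1)}. \tag{14}$$

Use (14) when $m-i<rsl$, and (13) otherwise. This gives
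$$\sum_iS_{l,i}\le C(1+l)\,2^{-l(s-1)}\varepsilon^{-p}+Cm\,\varepsilon^{-d/s}.$$
We sum over the ranks and recall that $p>d/s$:
$$\#\mathcal T(f)\le C\varepsilon^{-p}+Cm^2\varepsilon^{-d/s}\le C'\varepsilon^{-p}. \tag{15}$$

**Step 4: positive gain.** Let $\gamma>0$ and $H=\gamma^{1/s}$. We claim that generation $i$ has at most $Ch_i^{-d}(1+h_i/(k_iH))$ active boxes.

This is trivial if $H\le h_i$. Otherwise Lemma 5 covers the boxes with $G_B\ge H^{s-1}$. For any other active box $Q\times I$, the interval $I$ meets the set
$$\{u:\ |f(x_Q,u)|\le Ch_iH^{s-1}\}.$$
By Assumption 3, this set has diameter at most $2Ch_iH^{s-1}/\gamma=2Ch_i/H$. The claim follows. Summing over $i$, we obtain
$$\#\mathcal T(f)\le C\big(\varepsilon^{-d/s}+\varepsilon^{-(d-1)/s-1/r}\gamma^{-1/s}\big). \tag{16}$$

Now (10) follows from (15) if $\gamma\le\varepsilon^{1-1/r}$, and from (16) otherwise.

Finally, $s$ and $r$ entered the constants only through the degree $\ell$, the branching of the tree, fixed powers, and sums with geometric decay. All of these are controlled by the bounds named in the proposition. ∎

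## 7 Proof of Theorem 3

We use Theorem 1 of [1], in the following form. Let the vectors $\varphi_t$ be determined by $y_1^t$, and let $V_t=\mathrm{Id}+\sum_{t'<t}\varphi_{t'}\varphi_{t'}^T$. Then, with probability at least $1-\delta$,
$$\Big\|\sum_{t'<t}\varphi_{t'}e_{t'+1}\Big\|_{V_t^{-1}}^2\le2\sigma^2\log\frac{(\det V_t)^{1/2}}\delta\qquad\text{for all }t. \tag{17}$$

By (8), on each box $f=\theta_B^T\varphi_B+b_B$, with $|\theta_B|\le C$ and $|b_B|\le C\varepsilon$. The Cauchy–Schwarz inequality gives
$$|\widehat f_{B,t}-f|\le C\varepsilon+\|\varphi_B\|_{V_{B,t}^{-1}}\Big(\Big\|\sum\varphi_B(z_{t'})e_{t'+1}\Big\|_{V_{B,t}^{-1}}+C\varepsilon\sqrt{n_{B,t}}+C\Big).$$
Let $X=C\sqrt{\log n}$, with $C$ large. At most $n^{C}$ boxes meet the strip $|x|\le X$. Apply (17) to each of them, with zero vectors at the steps assigned elsewhere. If $C_*$ is large, then with probability at least $1-1/n$,
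$$|x_t|\le X\quad\text{and}\quad|\widehat f_{B,t}-f|\le\Delta_{B,t}-\varepsilon$$
for all these boxes and all $t<n$. The complementary event adds at most $L^2$ to the regret, so we work on this event.

Every recorded sign is then correct, and the corresponding grid value satisfies
$$|f(x_t,a)|>\varepsilon. \tag{18}$$
Every zero of $f(x_t,\cdot)$ is acceptable. By Assumption 2 and continuity, the instructions can always be carried out, and $|f(z_t)|\le2\Delta_{B,t}(z_t)$ for the assigned box.

A step assigned to $B$ multiplies $\det V_{B,t}$ by $1+\|\varphi_B(z_t)\|^2_{V_{B,t}^{-1}}$, and $\varphi_B$ is bounded. So these squared norms sum to at most $C\log n$ in each box. If $\nu$ boxes receive at least one step, then
$$\sum_{t<n}f^2(z_t)\le Cn\varepsilon^2\log n+C\nu\log^2n. \tag{19}$$

It remains to bound $\nu$. There are at most $CX/h$ top and bottom boxes. Any other box that receives a step is determined by the pair $(Q,J)$, where $J$ is the last interval reached by the bisection at that step. There are at most $Cm$ possible lengths of $J$. Fix one of them.

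For each pair $(Q,J)$ that occurs, choose a state $x$ at which it occurs. Let $\mathcal A(J)$ be the set of ends of $J$ and of its dyadic ancestors. Then (18) holds at $x$ for all $a\in\mathcal A(J)$. Let $\xi$ be the largest point not exceeding $x$ which is either the left end of $Q$ or a zero of some $f(\cdot,a)$, $a\in\mathcal A(J)$.

At every state in $(\xi,x]$, bisection with the true signs passes through $J$. Hence the intervals $(\xi,x]$ of distinct pairs are disjoint. Put
$$H=\varepsilon^{(1-1/r)/s},\qquad\beta=\begin{cases}\varepsilon/H^{s-1},&s>1,\\(\varepsilon/L)^{1/s},&s\le1.\end{cases}$$
In both cases $1/\beta\asymp\varepsilon^{-p}$. We count three kinds of pairs.

1. Pairs with $x-\xi\ge\beta$. There are at most $CX/\beta$ of them.
2. Pairs for which $\xi$ is the left end of $Q$. There are at most two for each $Q$: one with $x=\xi$ and one with $x>\xi$.
3. The remaining pairs. For each of them, $0<x-\xi<\beta$, and some $\phi=f(\cdot,a)$ satisfies $\phi(\xi)=0$, $|\phi(x)|>\varepsilon$, and $\phi\ne0$ on $(\xi,x]$. Distinct pairs have distinct points $\xi$.

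If $s\le1$, the Hölder condition excludes the third kind. Let $s>1$, put $G=H^{s-1}$, and fix the grid value $a$. Suppose that $\xi<\xi'$ are two of the zeros of $\phi=f(\cdot,a)$ that arise in this way. Between them there is a point where $|\phi'|>G$ and, by Rolle's theorem, a point where $\phi'=0$.

Split $[-X-1,X+1]$ into at most $CX/H$ intervals, on each of which $|\phi'-P|\le G/4$ for a polynomial $P$ of degree at most $\ell$. If $\xi$ and $\xi'$ lie in the same interval, then $P$ is nonconstant and $|P|=G/2$ somewhere between them. So each interval contains at most $2\ell+1$ such zeros. Summing over $a$, we find at most $CX/(kH)\le C'X\varepsilon^{-p}$ pairs of the third kind.

Altogether,
$$\nu\le CmX\varepsilon^{-p}\le C'\varepsilon^{-p}(\log n)^{3/2}.$$
Since $\varepsilon\asymp n^{-1/(2+p)}$, the theorem follows from (19). ∎
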